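# A Sharp Cube-Root Law for Model-Free LMS Tracking of Stationary Lazy Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**—A parameter driven by a finite Markov chain can be tracked by the optimal hidden Markov model (HMM) filter, which needs the model, or by a least mean squares (LMS) algorithm, which does not. This paper determines how large the gap between them can be. The chain is stationary and lazy: it stays in place with probability at least $1/2$. It is observed through bounded, conditionally exciting regressors independent of the chain, in Gaussian or similar noise of level $\sigma^2$. Let $\rho$ be the optimal one-step mean-square error per sample, and let $J$ be the Hellinger irreversibility of the chain, which is at most half its entropy production rate. We show that LMS with adaptively weighted iterate averages has error at most a constant times $\rho+\rho^{2/3}(\sigma^2J)^{1/3}$, apart from a start-up term of order $(\log N)/N$ at horizon $N$. Neither the algorithm nor the constant depends on the states, their number, or the transition matrix. For scalar Gaussian HMMs whose number of states may grow with the horizon, no estimator that lacks the model can improve this bound by more than a constant factor.

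**Index Terms**—Adaptive filtering, entropy production, hidden Markov model (HMM), iterate averaging, jump Markov parameter, mean-square error bound, time reversal.

## I. INTRODUCTION

This paper studies how much accuracy is lost when a Markovian parameter is tracked without a model. Yin and Krishnamurthy [1] analyzed LMS for a parameter with transition matrix $I+\varepsilon Q$. One of their motivations was computational. The optimal filter for $S$ states takes $O(S^2)$ operations per sample, while the cost of LMS does not depend on $S$. For step size $\mu$ they obtained a mean-square error of order $\mu+\varepsilon/\mu$.

The saving matters most when $S$ is very large. Existing comparisons with the optimal filter, however, fix the chain and let $\varepsilon\to0$. In that limit, with distinct emission laws, the optimal error probability has order $\varepsilon\log(1/\varepsilon)$, and simpler filters attain it [2], [3]. Pambukyan and Nersisyan [4] recently found the constants achieved by window averages when the state values are known.

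Other results do not supply a comparison that is uniform in the chain either. Adaptive-window methods have nearly minimax guarantees in terms of the variation or the segmentation of the parameter path [5], [6], but these say nothing about a filter that knows the law of the path. Universal filters for finite alphabets approach the optimum for each fixed source [7], but they must first learn the source.

We give a comparison that holds for all stationary lazy chains and is sharp up to constants. Two examples motivate it.

*Example 1 (An HMM With Many States):* Let $y_n=f(X_n)+e_n$, where the chain has so many states that few are visited twice. Then $f$ cannot be learned from the data. A filter that is given the model may anticipate the motion of $f(X_n)$, whereas a moving average can only follow it.

*Example 2 (Admission and Access Control):* In the network examples of [1], the parameter depends on the set of active users. Random arrivals and departures often give a reversible chain, while a scheduler that serves groups in turn gives a chain that circulates. We show that circulation is what allows a model to gain more than a constant factor.

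*Main Results:* Let $R_N$ be the cumulative one-step mean-square error of the algorithm of Section II, and let $R_N^*$ be that of the optimal filter. Under conditions (A1)–(A3) below, we prove the following.

i) At every horizon $N\ge2$ (Theorem 5),
$$R_N\le C\{R_N^*+(R_N^*)^{2/3}(\sigma^2NJ)^{1/3}+\sigma^2\log N+E|\theta_0|^2\}.$$
The constant does not depend on the chain. Thus, for the optimal filter to gain a large factor $G$, the entropy production rate must be at least of order $G^3$ times the optimal error per sample, measured in units of $\sigma^2$.

ii) The main step is a converse for the optimal filter (Theorem 8). It relates $R_N^*$ and $J$ to the cost of approximating the noiseless parameter path by step functions.

iii) For scalar Gaussian HMMs with no bound on the number of states, the bound in i) is the minimax error at large horizons, up to absolute constants (Theorem 13).

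The algorithm is assembled from known parts: iterate averaging [8], partition tree weighting [9], and tempered exponential weights [10]. Its analysis uses a dyadic oracle of the kind studied in [11] and a conditional excitation assumption as in [12].

The new part is the converse. It is related in spirit to thermodynamic uncertainty relations [13], which limit the precision of currents in Markov processes. Its proof borrows two ideas. One is the Cauchy–Schwarz bound on probability currents used in stochastic speed limits [14]. The other is the pigeonhole argument of Croot and Sisask [15] for finding almost periods.

Section II gives the formulation and the algorithm. Section III states the main bound and analyzes the algorithm. Section IV proves the converse. Section V proves sharpness and returns to the examples, and Section VI contains further remarks.

Throughout, $z'$ is the transpose of $z$, $|z|$ is its Euclidean norm, and $D(\cdot\|\cdot)$ is relative entropy. Logarithms are natural, and time intervals are sets of integers. For a sequence $(c_n)$ and an interval $U$, write $c(U)=\sum_{n\in U}c_n$. The letter $C$ denotes positive constants that depend only on the numbers $L,\alpha,\kappa$ in (A2) and (A3).

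## II. FORMULATION

The observations are
$$y_n=\varphi_n'\theta_n+e_n,\qquad n\ge0, \tag{1}$$
with regressor $\varphi_n\in\mathbb R^r$ and parameter $\theta_n\in\mathbb R^r$.

*Assumptions on the Markov Chain:*

(A1) $\theta_n=f(X_n)$, where $f:\{1,\dots,S\}\to\mathbb R^r$ is arbitrary and $X_n$ is a stationary Markov chain. Its marginal law $\pi$ is positive, and its transition matrix $P=I+\varepsilon Q$ satisfies $P_{ii}\ge1/2$ for all $i$.

Define the irreversibility and the entropy production rate by
$$J=\sum_{i,j}\Big(\sqrt{\pi_iP_{ij}}-\sqrt{\pi_jP_{ji}}\Big)^2,\qquad \mathrm{ep}=\sum_{i,j}\pi_iP_{ij}\log\frac{\pi_iP_{ij}}{\pi_jP_{ji}}.$$

*Remark 3:* The map $f$ need not be one-to-one, and no mixing rate is assumed. The chain is reversible exactly when $J=0$. Since $(\sqrt a-\sqrt b)^2$ is bounded by both $\frac14(a-b)\log(a/b)$ and $a+b$,
$$J\le\min\Big\{\tfrac12\,\mathrm{ep},\ 2\varepsilon\sum_i\pi_i|q_{ii}|\Big\}. \tag{2}$$

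*Assumptions on the Signals:* Fix an integer $L\ge1$ and a number $\alpha>0$. Call $F_t=[tL,(t+1)L)$ the $t$th frame. A frame is *exciting* if $\sum_{n\in F_t}\varphi_n\varphi_n'\ge\alpha I$.

(A2) The sequences $(X_n)$, $(\varphi_n)$ and $(e_n)$ are mutually independent, and $|\varphi_n|\le1$. Conditionally on all earlier regressors, each frame is exciting with probability at least $1/2$.

(A3) The $e_n$ are independent and identically distributed (i.i.d.), with mean zero and density $p_e$. For all real $u$,
$$Ee^{ue_n}\le e^{\sigma^2u^2/2},\qquad \int p_e(z)\log\frac{p_e(z)}{p_e(z+u)}\,dz\le\frac{\kappa u^2}{2\sigma^2}.$$

After rescaling, bounded i.i.d. regressors with $E\varphi_n\varphi_n'$ positive definite meet the conditions on $\varphi_n$. Gaussian noise satisfies (A3) with $\kappa=1$. The scalar Gaussian HMM is the case $r=1$, $\varphi_n=1$ and $L=\alpha=\kappa=1$.

*Adaptive Algorithm:* Run LMS with unit step size:
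$$w_{n+1}=w_n+\varphi_n(y_n-\varphi_n'w_n),\qquad w_0=0. \tag{3}$$

A *dyadic interval of level* $k\ge0$ has the form $I=[a2^kL,(a+1)2^kL)$ with integer $a\ge1$. Let $I^-$ be the interval of the same length just before $I$, and put
$$\bar w_I=\frac1{|I|}\sum_{n\in I^-}w_{n+1}.$$
This average is available when $I$ begins. For $2^k\le t$, let $\bar w_{t,k}=\bar w_I$, where $I$ is the level-$k$ interval containing $F_t$.

The algorithm keeps probability weights on the levels. Initially $v^+_{0,0}=1$ and all other weights are zero. For each frame $t\ge1$, let $2^\nu$ be the largest power of two dividing $t$, and do the following.

1) *Redistribute.* Let $m=\sum_{k\le\nu}v^+_{t-1,k}$. Put
$$v_{t,0}=2^{-\nu}m,\qquad v_{t,k}=2^{k-\nu-1}m\quad(1\le k\le\nu),\qquad v_{t,k}=v^+_{t-1,k}\quad(k>\nu).$$

2) *Reweight.* After observing the frame, form the probability vector
$$v^+_{t,k}\propto v_{t,k}\exp\Big(-\frac1{4\sigma^2}\sum_{n\in F_t}(y_n-\varphi_n'\bar w_{t,k})^2\Big).$$

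3) *Refresh.* If the frame is exciting, replace the current estimate by $\hat w_t=\sum_kv^+_{t,k}\bar w_{t,k}$.

Let $\hat\theta_n$ be the current estimate just before $y_n$ is observed. It is zero until the first refresh.

*Remark 4:* The algorithm uses only $\sigma$, $L$ and $\alpha$. At time $n$ it keeps $O(\log n)$ averages and weights. For a scalar HMM it takes $O(\log n)$ operations per sample, whatever the number of states. Section VI gives a version with fixed memory.

As in [1], the estimate of $\theta_n$ uses the data before time $n$. The optimal such estimate is $\theta_n^*=E[\theta_n\mid y_m,\varphi_m,\ m<n]$. Define
$$R_N=\sum_{n<N}E|\theta_n-\hat\theta_n|^2,\qquad R_N^*=\sum_{n<N}E|\theta_n-\theta_n^*|^2.$$

## III. MEAN-SQUARE ERROR BOUNDS

*Theorem 5:* Under (A1)–(A3), for every $N\ge2$,
$$R_N\le C\Big\{R_N^*+(R_N^*)^{2/3}(\sigma^2NJ)^{1/3}+\sigma^2\log N+E|\theta_0|^2\Big\}. \tag{4}$$
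The constant depends only on $L$, $\alpha$ and $\kappa$. For the scalar Gaussian HMM it is absolute.

Dividing by $N$ and using (2) gives the long-run form.

*Corollary 6:* Under (A1)–(A3), let $\hat\rho=\limsup R_N/N$ and $\rho=\limsup R_N^*/N$. Then
$$\hat\rho\le C\{\rho+\rho^{2/3}(\sigma^2J)^{1/3}\}.$$
The same bound holds with $J$ replaced by the entropy production rate, or by the jump probability $\varepsilon\sum_i\pi_i|q_{ii}|$.

By scaling, we take $\sigma=1$ for the rest of Sections III and IV. We compare both errors with a functional of the parameter path.

For a path $x=(x_0,\dots,x_{N-1})$ and an interval $U\subset[0,N)$, put
$$\operatorname{osc}(x;U)=\min_{a\in\mathbb R^r}\sum_{n\in U}|x_n-a|^2,\qquad V(x)=\sum_{n=1}^{N-1}|x_n-x_{n-1}|^2.$$

An *admissible tree* $\mathcal T$ is formed by starting with the roots $[2^kL,2^{k+1}L)$, $k\ge0$, and repeatedly splitting some intervals of positive level into halves. Intervals that start at or after $N$ are discarded. The leaves are disjoint and cover $[L,N)$. Let $|\mathcal T|$ be the total number of nodes, and put $I^*=(I^-\cup I)\cap[0,N)$. Define
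$$\mathcal K(x)=\min_{\mathcal T}\Big\{|\mathcal T|+\sum_{I\text{ leaf of }\mathcal T}\operatorname{osc}(x;I^*)\Big\}. \tag{5}$$

*Proposition 7:* Under (A1)–(A3),
$$R_N\le C\,E\{\mathcal K(\theta)+V(\theta)+|\theta_0|^2\}.$$

*Proof:* Let $\mathcal T$ attain (5) for $x=\theta$. Choose it as a function of the chain, so that it is independent of the regressors and the noise. Put $\Delta_0=\theta_0$ and $\Delta_n=\theta_n-\theta_{n-1}$ for $n\ge1$.

*Step 1: The averages along the tree.* Let $A_n=I-\varphi_n\varphi_n'$. We first show that the product of these matrices over an exciting frame is a strict contraction.

Number the samples of the frame $0,\dots,L-1$. Take a unit vector $z_0$ and put $z_{j+1}=A_jz_j$ and $s^2=\sum_j(\varphi_j'z_j)^2$. Since $|\varphi_j|\le1$,
$$|z_L|^2\le1-s^2,\qquad |\varphi_j'z_0|\le\sum_{i\le j}|\varphi_i'z_i|\le\sqrt L\,s.$$
Excitation gives $\alpha\le L^2s^2$, so the product has squared norm at most $1-\alpha/L^2$. Every $A_n$ has norm at most one. By (A2), there is therefore a $\gamma\in(0,1)$, depending only on $L$ and $\alpha$, such that
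$$\big(E\|A_n\cdots A_m\|^2\big)^{1/2}\le C\gamma^{n-m}. \tag{6}$$

Iterating (3) gives $w_{n+1}=\theta_n+\zeta_n+\xi_n$, where
$$\zeta_n=-\sum_{m\le n}A_n\cdots A_m\Delta_m,\qquad \xi_n=\sum_{m\le n}A_n\cdots A_{m+1}\varphi_me_m.$$
Independence, (6), and the inequalities of Minkowski and Young give
$$\sum_{n<N}E|\zeta_n|^2\le C\sum_{n<N}E|\Delta_n|^2,$$
$$E\Big|\sum_{n\in I^-}\xi_n\Big|^2\le C\sum_m\Big(\sum_{n\in I^-,\,n\ge m}\gamma^{n-m}\Big)^2\le C|I|.$$

For a leaf $I$, let bars on $\theta,\zeta,\xi$ denote averages over $I^-$. Then $\theta_n-\bar w_I=(\theta_n-\bar\theta)-\bar\zeta-\bar\xi$. We sum the square of each term over $n\in I\cap[0,N)$.

The first term contributes at most $2\operatorname{osc}(\theta;I^*)$. The third contributes at most $C$ in conditional expectation given the chain. For the second, put
$$\zeta_n^*=\max_{0\le m\le n}\frac1{n-m+1}\sum_{i=m}^n|\zeta_i|.$$
Then $|\bar\zeta|\le2\zeta_n^*$ for $n\in I$, and the Hardy–Littlewood maximal inequality gives $\sum_{n<N}(\zeta_n^*)^2\le C\sum_{n<N}|\zeta_n|^2$. The leaves are disjoint, so
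$$E\sum_{I\text{ leaf}}\ \sum_{n\in I,\,n<N}|\theta_n-\bar w_I|^2\le C\,E\{\mathcal K(\theta)+V(\theta)+|\theta_0|^2\}. \tag{7}$$

*Step 2: The weights.* For $1\le t\le T:=\lfloor N/L\rfloor-1$, put
$$u_{t,k}=\sum_{n\in F_t}[\varphi_n'(\theta_n-\bar w_{t,k})]^2,\qquad z_{t,k}=\sum_{n\in F_t}e_n\varphi_n'(\theta_n-\bar w_{t,k}),$$
$$\Lambda_t=\sum_kv_{t,k}e^{-u_{t,k}/4-z_{t,k}/2}.$$
Then $v^+_{t,k}=v_{t,k}e^{-u_{t,k}/4-z_{t,k}/2}/\Lambda_t$. By Jensen's inequality,
$$\frac18\sum_kv^+_{t,k}u_{t,k}\le\log\sum_kv^+_{t,k}e^{u_{t,k}/8}=-\log\Lambda_t+\log\sum_kv_{t,k}e^{-u_{t,k}/8-z_{t,k}/2}.$$
Condition on the chain, the regressors and the noise before $F_t$. By (A3), the last sum has conditional mean at most one. Hence
$$E\sum_kv^+_{t,k}u_{t,k}\le-8E\log\Lambda_t. \tag{8}$$

The redistribution rule defines a Markov law on level sequences $(k_t)$. The product $\prod_{t=1}^T\Lambda_t$ is the mean of $\exp\{-\sum_t(u_{t,k_t}/4+z_{t,k_t}/2)\}$ under that law.

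Consider the sequence that follows the leaves of $\mathcal T$. If a leaf of level $k$ begins at frame $t$, the rule selects it with probability at least $2^{-(\nu-k+1)}$. Exactly $\nu-k+1$ nodes of $\mathcal T$ begin at that frame. This sequence therefore has probability at least $2^{-|\mathcal T|}$. Along it, $Ez_{t,k_t}=0$. Keeping only this sequence and using (7) and (8), we obtain
$$\sum_{t=1}^TE\sum_kv^+_{t,k}u_{t,k}\le C\,E\{\mathcal K(\theta)+V(\theta)+|\theta_0|^2\}. \tag{9}$$

*Step 3: The output.* Put $U_0=|\theta_0|^2$. For $t\ge1$, put $U_t=|\hat w_t-\theta_{tL}|^2$ if $F_t$ is exciting, and $U_t=0$ otherwise. Convexity and excitation give, for $t\ge1$,
$$\alpha U_t\le2\sum_kv^+_{t,k}u_{t,k}+2L^2\sum_{n\in F_t}|\Delta_n|^2. \tag{10}$$

Let $n\in F_s$ with $s\ge1$, and let $t<s$. Given the chain, the noise and the regressors through $F_t$, the probability that none of $F_{t+1},\dots,F_{s-1}$ is exciting is at most $2^{-(s-t-1)}$. Consequently,
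$$E|\theta_n-\hat\theta_n|^2\le\sum_{t<s}2^{-(s-t-1)}\Big\{2EU_t+2(s-t+1)L\sum_{tL<m\le n}E|\Delta_m|^2\Big\}.$$
For $n\in F_0$, the squared error is at most $L\sum_{m\le n}|\Delta_m|^2$. Sum over $n<N$ and apply (9) and (10). ∎

## IV. A CONVERSE FOR THE OPTIMAL FILTER

*Theorem 8:* Under (A1)–(A3) with $\sigma=1$, for every $N\ge2$, we have $EV(\theta)\le2R_N^*$ and
$$E\mathcal K(\theta)\le C\{R_N^*+(R_N^*)^{2/3}(NJ)^{1/3}+\log N\}. \tag{11}$$

Theorem 5 follows from Proposition 7 and Theorem 8.

*Remark 9:* The following informal calculation explains the exponents. Suppose that over a period of length $\ell$ the optimal filter has total error $c\le1$, and that the chain accumulates irreversibility $g\ge1/c$. We show that the posterior law of the state can then distinguish only about $\sqrt{cg}$ different times in the period.

The dynamics are time homogeneous. It follows that the parameter path agrees, up to squared error of order $c$, with its own shift by about $\ell/\sqrt{cg}$. Composing $\sqrt{cg}$ such shifts bounds its oscillation by a multiple of $c^2g$. One averaging window therefore suffices until $c^{2/3}g^{1/3}$ reaches one. Abrupt jumps make $c$ large in a short time and need an additional argument.

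### A. Local Costs

Let $\mathbb P$ be the law of $(X_0,\dots,X_{N-1})$. Until the last step of the proof, fix an arbitrary path $x$ in $\mathbb R^r$ and an arbitrary law $\mu\ll\mathbb P$. Let $(Z_0,\dots,Z_{N-1})$ have law $\mu$, and let $p_n$ be the law of $Z_n$.

Write $P^*_{ji}=\pi_iP_{ij}/\pi_j$ for the reversed transition matrix. For $n\le N-2$, put
$$k_n^+=E_\mu D\big(\mu(Z_{n+1}\in\cdot\mid Z_0,\dots,Z_n)\,\|\,P(Z_n,\cdot)\big),$$
$$k_n^-=E_\mu D\big(\mu(Z_n\in\cdot\mid Z_{n+1},\dots,Z_{N-1})\,\|\,P^*(Z_{n+1},\cdot)\big).$$
Set $k^\pm_{N-1}=0$. By the chain rule in each direction of time, both $\sum_nk_n^+$ and $\sum_nk_n^-$ are at most $D(\mu\|\mathbb P)$.

Put $a_{ij}=\sqrt{\pi_iP_{ij}}$, $\psi_n(i)=\sqrt{p_n(i)/\pi_i}$ and $x_{-1}=x_0$. Define
$$d_n=E_\mu|f(Z_n)-x_n|^2,\qquad c_n=k_n^++k_n^-+d_n+|x_n-x_{n-1}|^2,$$
$$g_n=\sum_{i,j}\psi_n(i)^2(a_{ij}-a_{ji})^2.$$
Finally, let
$$\Gamma_n(i,j)=\sqrt{\mu(Z_n=i,\ Z_{n+1}=j)},\qquad \mathcal E(\psi)=\sum_{i,j}a_{ij}^2(\psi(i)-\psi(j))^2.$$

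*Lemma 10:* For $n\le N-2$,
$$\sum_{i,j}(\Gamma_n(i,j)-\psi_n(i)a_{ij})^2\le c_n,\qquad \mathcal E(\psi_n)\le12c_n, \tag{12}$$
$$\sum_{i,j}(\Gamma_n(i,j)-\Gamma_n(j,i))^2\le32(c_n+g_n). \tag{13}$$

*Proof:* For probability vectors $p$ and $q$, we have $\sum(\sqrt p-\sqrt q)^2\le D(p\|q)$. Together with the convexity of relative entropy, this gives
$$\sum_{i,j}(\Gamma_n(i,j)-\psi_n(i)a_{ij})^2\le k_n^+,\qquad \sum_{i,j}(\Gamma_n(i,j)-\psi_{n+1}(j)a_{ij})^2\le k_n^-.$$
Hence $\sum_{i,j}a_{ij}^2(\psi_n(i)-\psi_{n+1}(j))^2\le2c_n$. Since $a_{jj}^2\ge\pi_j/2$, the diagonal terms give
$$\sum_j\pi_j(\psi_n(j)-\psi_{n+1}(j))^2\le4c_n.$$
Also $\sum_ia_{ij}^2=\pi_j$. The triangle inequality now yields $\mathcal E(\psi_n)\le(2+\sqrt2)^2c_n\le12c_n$.

For (13), drop the index $n$ and write
$$\begin{aligned}\Gamma(i,j)-\Gamma(j,i)={}&[\Gamma(i,j)-\psi(i)a_{ij}]+\psi(i)(a_{ij}-a_{ji})\\&+(\psi(i)-\psi(j))a_{ji}+[\psi(j)a_{ji}-\Gamma(j,i)].\end{aligned}$$
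The Euclidean norm of this array is at most $(2+\sqrt{12})\sqrt{c_n}+\sqrt{g_n}$. The Cauchy–Schwarz inequality gives (13). ∎

### B. How Well the State Determines the Time

*Lemma 11:* Let $U\subset[0,N-1)$ be an interval of length $H$. Put $\bar p=H^{-1}\sum_{n\in U}p_n$ and
$$T_s=\sum_i\frac{(p_s(i)-\bar p(i))^2}{p_s(i)+\bar p(i)},\qquad s\in U,$$
with $0/0=0$. Then
$$\frac1H\sum_{s\in U}T_s\le80\sqrt{c(U)\,(c(U)+g(U))}. \tag{14}$$

*Proof:* Fix $s\in U$. Let $\chi=(p_s-\bar p)/(p_s+\bar p)$, so that $|\chi|\le1$ and $T_s=\sum_i\chi(i)(p_s(i)-\bar p(i))$. Write $\nabla\chi(i,j)=\chi(j)-\chi(i)$.

The array $\Gamma_n(i,j)\Gamma_n(j,i)\nabla\chi(i,j)$ is antisymmetric and sums to zero. Therefore
$$\sum_i\chi(i)(p_{n+1}(i)-p_n(i))=\sum_{i,j}(\Gamma_n(i,j)-\Gamma_n(j,i))\,\Gamma_n(i,j)\nabla\chi(i,j).$$
By telescoping, $T_s$ is at most the sum over $n\in U$ of the absolute values of these quantities. By (13) and the Cauchy–Schwarz inequality,
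$$T_s^2\le32(c(U)+g(U))\sum_{n\in U}\sum_{i,j}\Gamma_n(i,j)^2\nabla\chi(i,j)^2. \tag{15}$$

To bound the last sum, put $\bar\psi=\sqrt{\bar p/\pi}$ and $z(i)=(\psi_s(i),\bar\psi(i))\in\mathbb R^2$. If $z(i)\ne0$ has polar angle $\vartheta_i$, then $\chi(i)=\cos2\vartheta_i$. Hence
$$\bar\psi(i)|\nabla\chi(i,j)|\le2|z(i)|\,|\sin(\vartheta_i-\vartheta_j)|\le2|z(i)-z(j)|.$$
The inequality between the outer terms also holds if either vector is zero.

The triangle inequality in $\ell^2(U)$ gives $\mathcal E(\bar\psi)\le H^{-1}\sum_{n\in U}\mathcal E(\psi_n)$. Using both parts of (12), we find
$$\begin{aligned}\sum_{n\in U}\sum_{i,j}\Gamma_n(i,j)^2\nabla\chi(i,j)^2&\le2H\sum_{i,j}a_{ij}^2\bar\psi(i)^2\nabla\chi(i,j)^2+8c(U)\\&\le8H\{\mathcal E(\psi_s)+\mathcal E(\bar\psi)\}+8c(U)\\&\le96Hc_s+104c(U).\end{aligned}$$
The average of this bound over $s\in U$ is $200c(U)$. Substitute in (15) and take square roots. ∎

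### C. Oscillation on Short Intervals

The next estimate uses costs only up to the right end of the interval under study. This is what allows the estimates to be summed without losing a logarithm.

*Lemma 12:* Let $h,\ell,t$ be integers with $1\le h\le\ell$ and $5\ell\le t\le N$. Let $c$ and $g$ be the sums of $c_n$ and $g_n$ over $[t-5\ell,t)$, and put $\omega=c+(c^2g)^{1/3}$. Then, for $I=[t-h,t)$,
$$\operatorname{osc}(x;I)\le C\Big\{1+d(I)+\frac h\ell e^{7\omega}\Big\}. \tag{16}$$

*Proof:* Put $W=[t-4\ell,t)$, $W'=[t-2\ell,t)$ and $\beta=\sqrt{c(c+g)}$.

*Step 1: Find an interval on which $p_s$ changes little.* Let $m=1+\lfloor1920\beta\rfloor$ and $H=\max\{1,\lfloor\ell/m\rfloor\}$. Then
$$H\le\ell,\qquad \ell/H\le C(1+\beta). \tag{17}$$

If $m\le\ell$, then $[t-5\ell,t-4\ell)$ contains $m$ disjoint intervals of length $H$. By the Cauchy–Schwarz inequality, one of them, $U$, satisfies $\sqrt{c(U)(c(U)+g(U))}\le\beta/m$. Lemma 11 shows that the average of $T_s$ over $U$ is at most $1/24$. If $m>\ell$, take $U$ to be a single point of $[t-5\ell,t-4\ell)$, for which $T_s=0$.

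In both cases, at least $H/2$ times $s\in U$ have $T_s\le1/12$. Call these times good. Put $G_s=\{i:p_s(i)\le3\bar p(i)\}$. Outside $G_s$, the summand of $T_s$ is at least $p_s(i)/3$. Thus $p_s(G_s)\ge3/4$ for every good $s$.

*Step 2: Find one trajectory that follows $x$ from many starting times.* For good $s$, let $\mathcal Z_s$ be the set of state sequences $z=(z_0,\dots,z_{5\ell-1})$ such that
$$z_0\in G_s,\qquad \sum_{n\in W}|f(z_{n-s})-x_n|^2\le8d(W),\qquad \sum_{n\in I}|f(z_{n-s})-x_n|^2\le8d(I). \tag{18}$$
These conditions involve only the first $t-s$ coordinates. By Markov's inequality, $(Z_s,\dots,Z_{t-1})$ satisfies them with probability at least $1/2$.

By convexity, the law of this segment has relative entropy at most $\sum_{n=s}^{t-2}k_n^+\le c$ with respect to the $P$-chain started from $p_s$. Let $q$ be the probability of $\mathcal Z_s$ under that chain. The data processing inequality gives $\frac12\log(1/q)-\log2\le c$, so $q\ge e^{-2c}/4$.

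On $G_s$ we have $\bar p\ge p_s/3$. The $P$-chain started from $\bar p$ therefore lies in $\mathcal Z_s$ with probability at least $e^{-2c}/12$, and this chain does not depend on $s$. Summing over the good times, we obtain one sequence $z$ and a nonempty set $\mathcal A\subset U$ such that
$$z\in\mathcal Z_s\ \text{ for all }s\in\mathcal A,\qquad |\mathcal A|\ge He^{-2c}/24. \tag{19}$$

*Step 3: Compose almost periods.* Let $\mathcal B=(\mathcal A-\mathcal A)\cup\{-1,1\}$. Its elements have absolute value at most $H$. For every $u\in\mathcal B$,
$$\sum_{n:\ n,\,n-u\in W}|x_n-x_{n-u}|^2\le32c. \tag{20}$$
For $u=\pm1$, this follows from the definition of $c_n$. For $u=s'-s$ with $s,s'\in\mathcal A$, use (18) to compare both $x_n$ and $x_{n-u}$ with $f(z_{n-s'})$.

Now let $0\le u\le2\ell$. Write $u$ as a sum of the least possible number $b$ of elements of $\mathcal B$. Order the terms as follows. While terms of both signs remain, take a negative term if the current sum is at least $H$, and a positive term otherwise. Then take the remaining terms. All partial sums $0=u_0,u_1,\dots,u_b=u$ lie in $[0,\max(u,2H)]$.

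By minimality, $u_i-u_j\notin\mathcal A-\mathcal A$ when $i-j\ge2$. The sets $u_0+\mathcal A,\ u_2+\mathcal A,\dots$ are therefore disjoint. They lie in an interval with at most $u+3H$ points, so $b\le2(u+3H)/|\mathcal A|$.

For $n\in W'$, every $n-u_i$ belongs to $W$. By (19), (20) and the triangle inequality,
$$\sum_{n\in W'}|x_n-x_{n-u}|^2\le32cb^2\le Cce^{4c}(1+u/H)^2.$$

For any interval $F$, $\operatorname{osc}(x;F)$ is $|F|^{-1}$ times the sum of $|x_n-x_{n'}|^2$ over pairs $n'<n$ in $F$. Also $c(1+\beta)^2\le C(1+\omega)^3$. With (17), these facts give
$$\operatorname{osc}(x;[t-h',t))\le Ce^{4c}\big\{c+(h'/\ell)^2(1+\omega)^3\big\},\qquad 1\le h'\le2\ell. \tag{21}$$
If $c\le1$, taking $h'=h$ proves (16).

*Step 4: Localize the estimate when $c>1$.* In this case $\beta^2\le c^2+c^2g\le(1+\omega)^3$. By (17) and (19),
$$\ell/|\mathcal A|\le Ce^{2c}(1+\omega)^{3/2}.$$

Let $s_0=\min\mathcal A$, put $\tilde x_n=f(z_{n-s_0})$, and let $\bar x$ be the mean of $x$ on $W'$. By (18) and by (21) with $h'=2\ell$,
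$$\sum_{n\in W'}|\tilde x_n-\bar x|^2\le Ce^{4c}(1+\omega)^3.$$
For each $s\in\mathcal A$, the last condition in (18) gives
$$\sum_{n\in I}|x_n-\bar x|^2\le16d(I)+2\sum_{n\in I}|\tilde x_{n-(s-s_0)}-\bar x|^2.$$
For fixed $n\in I$, the indices $n-(s-s_0)$ are distinct points of $W'$. Averaging over $s\in\mathcal A$ yields
$$\begin{aligned}\operatorname{osc}(x;I)&\le16d(I)+\frac{2h}{|\mathcal A|}\sum_{n\in W'}|\tilde x_n-\bar x|^2\\&\le16d(I)+C\frac h\ell e^{6c}(1+\omega)^{9/2}.\end{aligned}$$
Since $c\le\omega$, this proves (16). ∎

### D. Proof of Theorem 8

Fix $\lambda\ge1$. Steps 1–3 prove that, for every $x$ and $\mu$,
$$\mathcal K(x)\le C\Big\{\lambda\sum_{n<N}c_n+\lambda^{-2}\sum_{n<N}g_n+\log N\Big\}. \tag{22}$$
Step 4 applies this to the filtering problem.

*Step 1: Define a local time scale.* Put
$$b_n=7(2\lambda c_n+\lambda^{-2}g_n)+1_{\{n=N-1\}}\log N,\qquad \Omega=\sum_{n<N}b_n.$$
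By the inequality of arithmetic and geometric means, the quantity $\omega$ of Lemma 12 satisfies $7\omega\le b([t-5\ell,t))$. Define
$$B_0=1,\qquad B_{t+1}=1+e^{-2b_t}B_t.$$
Since $B_{N-1}\le N$, we have $B_N\le2$. We claim that, for integers $h\ge1$,
$$B_t\ge11h\quad\Longrightarrow\quad \operatorname{osc}(x;[t-h,t))\le C\{1+d([t-h,t))\}. \tag{23}$$

To see this, let $M=\max_{1\le u\le t}ue^{-b([t-u,t))}$. Then
$$B_t=1+\sum_{u=1}^te^{-2b([t-u,t))}\le1+\sum_{u\ge1}\min(1,M^2/u^2)\le1+2M.$$
Thus $M\ge5h$. Take a maximizing $u$ and put $\ell=\lfloor u/5\rfloor$. Then $\ell\ge h$ and $\ell\ge u/10$, so $(h/\ell)e^{7\omega}\le10h/M\le2$. Lemma 12 gives (23).

The recursion also gives
$$\log B_{t+1}-\log B_t+2b_t=\log\frac{B_{t+1}}{B_{t+1}-1}\ge\frac1{B_{t+1}}.$$
In particular, $\log B_t$ decreases by at most $2b_t$ at step $t$. Since $\log B_N\le\log2\le\Omega$, summation yields
$$\sum_{t=0}^N\frac1{B_t}\le C\Omega,\qquad \sum_{t<N}|\log B_{t+1}-\log B_t|\le C\Omega. \tag{24}$$

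*Step 2: Count the intervals that must be split.* For a dyadic interval $I=[s,s+h)$ with $s<N$, put
$$\hat I=[s-3h,s+4h]\cap[0,N].$$
Call $I$ *marked* if $B_t<32h$ for some $t\in\hat I$. Each $\hat I$ has at least $h$ points. Each time belongs to at most eight such sets of a given level.

First consider marked intervals for which $B_t\le64h$ throughout $\hat I$. Their number is at most
$$8\sum_{t=0}^N\ \sum_{h=2^kL\,\ge\,B_t/64}\frac1h\le C\sum_{t=0}^N\frac1{B_t}.$$

For every other marked interval, $\log B_t$ crosses the band $(\log32h,\log64h)$ within $\hat I$. These bands have width $\log2$ and are disjoint for different levels. The number of such intervals is therefore at most $8/\log2$ times the total variation of $\log B_t$. By (24), there are at most $C\Omega$ marked intervals in all.

*Step 3: Build the tree.* Form $\mathcal T$ by splitting every marked node of positive level. All roots are marked, because $B_0=1$. Hence $|\mathcal T|\le C\Omega$.

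An unmarked leaf $I$ ends before $N$, because $B_N\le2$. Applying (23) at its right end, with length $2|I|$, gives
$$\operatorname{osc}(x;I^*)\le C\{1+c(I^*)\}. \tag{25}$$
A marked leaf has length $L$. For it, $\operatorname{osc}(x;I^*)\le4L^2\sum_{n\in I^*}|x_n-x_{n-1}|^2$, so (25) holds again.

It remains to bound the overlap of the sets $I^*$. Suppose that $I_1$ and $I_2$ are leaves, that $n\in I_1^*\cap I_2^*$, and that $|I_1|\ge16|I_2|$. Let $I_3$ be the parent of $I_2$, or $I_2$ itself if it is a root. Then $I_3$ is marked, $n\in\hat I_3$, and $|I_3|\le|I_1|/8$.

There is thus a time $t$ with $|t-n|\le7|I_3|\le|I_1|$ and $B_t<32|I_1|$. This makes $I_1$ marked, which is impossible for a leaf of positive level.

Each time therefore lies in the sets $I^*$ of leaves from at most four levels, and in at most two of them per level. Summing (25) proves (22).

*Step 4: Apply the bound to the filter.* Let $X=(X_0,\dots,X_{N-1})$. Draw $\tilde X$ from the conditional law of $X$ given the data $(y_n,\varphi_n)_{n<N}$, independently of $X$ given these data. Then $\tilde X$ has law $\mathbb P$.

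Apply (22) with $x=\theta$ and with $\mu$ equal to the conditional law of $\tilde X$ given $X$. We bound the expectation of each cost.

First, $Ep_n=\pi$, so $Eg_n=J$.

Second, $f(\tilde X_n)$ and $\theta_n$ are i.i.d. given the data, and $\theta_n^*$ is a function of the data. Hence $Ed_n\le2E|\theta_n-\theta_n^*|^2$.

Third, in terms of mutual information, $ED(\mu\|\mathbb P)=I(X;\tilde X)\le I(X;y\mid\varphi)$. Replacing the conditional density of $y$ given $\varphi$ by any other density gives an upper bound on the last quantity. Use the density $\prod_np_e(y_n-\varphi_n'\theta_n^*)$. By (A3),
$$I(X;y\mid\varphi)\le\sum_{n<N}E\log\frac{p_e(e_n)}{p_e(e_n+\varphi_n'(\theta_n-\theta_n^*))}\le\frac\kappa2R_N^*.$$

Fourth, given $X_{n-1}$, the increment $\Delta_n=\theta_n-\theta_{n-1}$ vanishes with probability at least $1/2$. By the Cauchy–Schwarz inequality,
$$|E[\Delta_n\mid X_{n-1}]|^2\le\tfrac12E[|\Delta_n|^2\mid X_{n-1}].$$
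Since $\theta_n$ and $\theta_n^*$ are independent given $X_{n-1}$,
$$E|\theta_n-\theta_n^*|^2\ge E\big|\Delta_n-E[\Delta_n\mid X_{n-1}]\big|^2\ge\tfrac12E|\Delta_n|^2.$$
Thus $EV(\theta)\le2R_N^*$.

Together these bounds give $E\sum_nc_n\le(4+\kappa)R_N^*$. Therefore
$$E\mathcal K(\theta)\le C\{\lambda R_N^*+\lambda^{-2}NJ+\log N\}.$$
Choose $\lambda=\max\{1,(NJ/R_N^*)^{1/3}\}$, or let $\lambda\to\infty$ if $R_N^*=0$. This proves Theorem 8, and hence Theorem 5. ∎

## V. EXAMPLES: LARGE HMMS AND ACCESS CONTROL

### A. Sharpness for HMMs With Many States

Consider $y_n=f(X_n)+e_n$ with $N(0,\sigma^2)$ noise. Let $\mathcal G_N(\rho,\eta)$ be the class of models satisfying (A1), with any number of states, such that
$$|f|\le\sigma,\qquad R_N^*\le N\rho,\qquad J\le\eta.$$
An estimator $\tilde\theta_n$ may use the past observations and the numbers $\sigma,N,\rho,\eta$, but not the model.

*Theorem 13:* There is an absolute constant $C$ with the following property. Let $0<\rho\le\sigma^2$ and $0\le\eta\le1$, and put $\Phi=\rho+\rho^{2/3}(\sigma^2\eta)^{1/3}$. For all sufficiently large $N$,
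$$C^{-1}\Phi\le\inf_{\tilde\theta}\ \sup_{\mathcal G_N(\rho,\eta)}\ \frac1N\sum_{n<N}E|\theta_n-\tilde\theta_n|^2\le C\Phi.$$
The same holds if the constraint $J\le\eta$ is replaced by $\mathrm{ep}\le\eta$.

*Proof:* Take $\sigma=1$. The upper bounds follow from Theorem 5 and (2). For the lower bounds, it suffices to use models with $\mathrm{ep}\le\eta$.

If $\eta<\rho$, take two states with values $\pm\sqrt\rho$ and all transition probabilities equal to $1/2$. Then $\mathrm{ep}=0$, and every estimator has error at least $R_N^*=N\rho\ge N\Phi/2$.

Assume from now on that $\rho\le\eta$. We use bumps with random signs, as is standard in nonparametric lower bounds [17], and place them on a cycle.

*Step 1: The models.* Put $\delta=\eta/6$. Let $k\ge2$ be an even integer, to be chosen later, and let $S$ be the multiple of $k$ in $[N+k,N+2k)$. On the cycle $\mathbb Z/S\mathbb Z$, the chain moves forward with probability $2\delta$, moves backward with probability $\delta$, and otherwise stays in place. It is lazy, $\pi$ is uniform, and $\mathrm{ep}=\delta\log2\le\eta$.

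Let $s^2=\delta/k^3$ and $\beta(i)=s\operatorname{dist}(i,k\mathbb Z)$. Divide the cycle into blocks of $k$ states. For signs $z_b\in\{-1,1\}$, put
$$f(i)=z_{\lfloor i/k\rfloor}\beta(i).$$
Then $|f|\le1$. The periodic, piecewise linear extension of $f$ to $\mathbb R$ is $s$-Lipschitz.

*Step 2: The optimal filter.* Write $X_n=X_0+W_n$ modulo $S$, where $W_n$ is a random walk with drift $\delta$ and step variance at most $3\delta$. Put $\tau=\lceil k^{3/2}/\delta\rceil$ and
$$m_a=\Big\lfloor\frac{W_{a\tau}-\delta a\tau}{\sqrt{\delta\tau}}\Big\rfloor,\qquad 0\le a<N/\tau.$$
The integers $m_a-m_{a-1}$ have second moment at most $8$, and hence bounded entropy. The list consisting of $X_0$ and all the $m_a$ thus has entropy at most $\log S+CN/\tau$.

This list determines $x_n=f(X_0+\delta n+\sqrt{\delta\tau}\,m_{\lfloor n/\tau\rfloor})$, and $E|\theta_n-x_n|^2\le8s^2\delta\tau$. Given the list, compare the law of $y$ with the Gaussian law centered at $x$. We obtain
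$$I(X;y)\le\log S+CN/\tau+4Ns^2\delta\tau\le\log S+CN\delta k^{-3/2}.$$

For a real variable $\Theta$ of finite variance and an independent standard Gaussian $e$, the identity of [16] states that
$$I(\Theta;\Theta+e)=\frac12\int_0^1E\operatorname{Var}(\Theta\mid\sqrt u\,\Theta+e)\,du.$$
The integrand is nonincreasing in $u$. Applying the identity conditionally on past observations and summing gives
$$\sum_{n<N}E\operatorname{Var}(\theta_n\mid y_0,\dots,y_n)\le2I(X;y).$$
Use $E[\theta_{n-1}\mid y_0,\dots,y_{n-1}]$ to estimate $\theta_n$. It follows that
$$R_N^*\le1+4I(X;y)+6N\delta s^2\le C_1N\delta k^{-3/2} \tag{26}$$
for all large $N$, uniformly in the signs. Here $C_1\ge6$ is absolute.

*Step 3: Estimators without the model.* Draw the signs independently and uniformly. Reveal the entire state path and all $N$ observations to the estimator. The sign $z_b$ is then seen through a Gaussian channel with signal-to-noise ratio
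$$G_b=\sum_{n<N:\ \lfloor X_n/k\rfloor=b}\beta(X_n)^2.$$
The mutual information of this channel is at most $G_b/2$. By Pinsker's inequality, the posterior mean of $z_b$ has second moment at most $G_b$. The mean-square error for $z_b$ is therefore at least $1-G_b$. Averaged over the signs, the total tracking error is at least
$$\sum_{n<N}E\big[\beta(X_n)^2(1-G_{\lfloor X_n/k\rfloor})\big].$$

On $\mathbb Z$, the walk spends expected time at most $1/\delta$ at any site. The same is true of the reversed walk. Since $S\ge N+k$, the chain cannot return to a block by going around the cycle. Hence
$$E[G_{\lfloor X_n/k\rfloor}\mid X_n]\le(sk/2)^2\cdot\frac{2k}\delta=\frac12.$$
Also $E\beta(X_n)^2\ge s^2k^2/12=\delta/(12k)$. Every estimator therefore has error at least $N\delta/(24k)$ for some choice of signs.

Finally, take the least even $k\ge(C_1\delta/\rho)^{2/3}$. By (26), all these models belong to the class when $N$ is large. Since $C_1\delta/\rho\ge1$, we have $k\le3(C_1\delta/\rho)^{2/3}$. Thus $\delta/k\ge C^{-1}\rho^{2/3}\eta^{1/3}\ge\Phi/(2C)$. ∎

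The cycles in this proof jump with probability $\eta/2$. Hence the bound of Corollary 6 in terms of the jump probability is also sharp, in the same uniform sense, when $\rho\le\sigma^2\eta$.

### B. Admission and Access Control

Suppose that calls of several classes arrive at constant rates and have exponential durations. Suppose also that the permitted populations form a finite set closed under departures, and that a call is admitted whenever the resulting population is permitted. The generator $Q_1$ is then reversible [18]. Its number of states can be exponential in the number of classes.

Add an independent scheduler that advances through at least three phases in cyclic order at rate $q$, with generator $Q_2$. Let
$$P=I+\varepsilon(Q_1\otimes I+I\otimes Q_2),$$
with $\varepsilon$ small enough for (A1). Population transitions satisfy detailed balance, so only the scheduler contributes to $J$, and $J=2\varepsilon q$.

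For any parameter determined by the population and the phase, and observed as in (1) under (A2) and (A3), Corollary 6 gives
$$\hat\rho\le C\{\rho+\rho^{2/3}(\sigma^2\varepsilon q)^{1/3}\}.$$
The ratio $\hat\rho/\rho$ can therefore be large only if the scheduler's rate $\varepsilon q$ is much greater than $\rho/\sigma^2$.

## VI. FURTHER REMARKS AND EXTENSIONS

*1) Fixed Memory:* Replace $\nu$ by $\min(\nu,D)$ in the redistribution rule, for an integer $D\ge0$. The algorithm then keeps only $D+1$ levels, and (4) holds with the additional term $C\sigma^2N2^{-D}$.

To prove this, add $2^{-D}$ to every $b_n$ in Section IV-D. Then $B_t\le1+2^{D-1}$, so all leaves have level at most $D$. The modified rule gives the corresponding level sequence at least its former probability. The tree is a function of $X$, so the proof of Proposition 7 applies to it.

*2) Use of the Current Observation:* Let $R_N^{\mathrm f}$ be the optimal cumulative error when $y_n$ and $\varphi_n$ may also be used to estimate $\theta_n$. Delaying that estimate by one step gives
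$$R_N^*\le E|\theta_0|^2+2R_N^{\mathrm f}+2EV(\theta).$$
Thus (4) remains valid with $R_N^*$ replaced by $R_N^{\mathrm f}+EV(\theta)+E|\theta_0|^2$.

*3) Limitations:* The constants produced by the proof are large, and we have not tried to optimize them. The lower bound uses a number of states comparable to the horizon, so it does not exclude learning a small fixed model from a long record. Regressors whose law depends on the state, as in several of the multiuser receivers of [1], are not covered by (A2). We do not know whether the cube-root law holds for them.
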